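# A SHORT CONVERGENCE PROOF FOR INEXACT INVERSE ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We give a short proof of the convergence theorem of Golub and Ye for inexact inverse iteration applied to $Ax=\lambda Bx$. As in their work, $A$ and $B$ are nonsingular, $B^{-1}A$ is diagonalizable, and its two eigenvalues of least modulus satisfy $\rho=|\lambda_1/\lambda_2|<1$. The starting vector has a component along the first eigenvector, and the inner residuals, relative to the computed solutions, are at most $a\gamma^k$, with $a$ below an explicit threshold. For $\gamma<1$ the theorem gives linear convergence at the rate $\max\{\rho,\gamma\}$, with an extra factor $k$ if $\gamma=\rho$. We derive the whole theorem, with its threshold and constants, from one inequality that involves no division. A block version follows in the same way.

*AMS subject classification:* 65F15, 65F10.

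*Key words:* Inverse iteration, inexact solves, invariant cone.

## 1 Introduction.

Each step of inverse iteration solves a linear system. When the matrices are large, this system is often solved only approximately, and one needs to know how the errors affect the eigenvector iteration. Early answers were given by Lai, Lin and Lin [7] and by Smit and Paardekooper [9]. Golub and Ye [4, Theorem 2.5] obtained an explicit error bound for diagonalizable problems with geometrically decreasing inner tolerances. Later theories cover singular $B$ and variable shifts [3] and subspace iteration [8, 10]. For symmetric or Hermitian matrices there is a parallel literature on the noisy power method. It includes the analysis of Hardt and Price [5], a short single-vector version [2, Section 4.1], and recent work on acceleration [1]. These later results have their own hypotheses and bounds. The only proof known to us of the theorem of [4], with its constants, is the original one.

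The usual measure of the error is a tangent, the ratio of the unwanted part of the iterate to the wanted part. The difficulty lies in its denominator, which an inexact solve might make small or even zero. In [4] this leads to an implicit inequality for the new tangent, and to a separate limiting argument that excludes a zero denominator.

In this paper, we prove the theorem without either step. We scale the *new* iterate so that the sizes of its two parts add up to one, and we estimate the exact update in terms of the computed one. The result is a linear lower bound for the wanted part. In this scaling, the threshold of [4] says just that the error of a step does not exceed the gain guaranteed for an exact step from the initial tangent. The proof uses no result from [4] or elsewhere.

Section 2 contains the algorithm, the proof and a comparison with earlier arguments. Sections 3 and 4, which are not needed for the proof, give a block version and an example on the size of the threshold. Section 5 concludes.

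## 2 Inexact inverse iterations.

Let $A$ and $B$ be nonsingular $n\times n$ matrices, $n\ge2$. Throughout, $\|\cdot\|$ is a fixed one of the 1-, 2- and $\infty$-norms, or the matrix norm it induces. We study the following method for $Ax=\lambda Bx$.

**Inexact Inverse Iteration:**
Choose $x_0\neq0$. For $k=0,1,2,\ldots$, find $y_{k+1}$ such that

$$\|Ay_{k+1}-Bx_k\|\le\epsilon_k\|y_{k+1}\|,\tag{2.1}$$

and let $x_{k+1}$ be a nonzero multiple of $y_{k+1}$.

No iterate vanishes, because $y_{k+1}=0$ in (2.1) would force $Bx_k=0$.

REMARK 2.1. The algorithm analyzed in [4] starts the inner solver from $y_k$, requires strict inequality in (2.1), and divides $y_{k+1}$ by an entry of largest modulus. It is thus a special case of the one above.

### 2.1 Convergence analysis.

We keep the assumptions and notation of [4]. The matrix $B^{-1}A$ is diagonalizable, and its eigenvalues satisfy

$$|\lambda_1|<|\lambda_2|\le\cdots\le|\lambda_n|,\qquad \rho=|\lambda_1/\lambda_2|.$$

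The matrices $U=[u_1,\ldots,u_n]$ and $V=[v_1,\ldots,v_n]$ of left and right eigenvectors satisfy

$$u_i^TA=\lambda_iu_i^TB,\qquad Av_i=\lambda_iBv_i,\qquad\|v_i\|=1,\qquad U^TAV=I.$$

The coordinate of $x_k$ along $v_i$ is $x_k^{(i)}=u_i^TAx_k$. When $x_k^{(1)}\ne0$, the error is measured by

$$t_k=\frac{\|(x_k^{(2)},\ldots,x_k^{(n)})^T\|}{|x_k^{(1)}|}.$$

We abbreviate $\kappa=\|U^T\|\,\|V\|$.

For a vector $z$, let $z'$ consist of its first $p$ entries and $z''$ of the others. In this section $p=1$. Each of the three norms satisfies

$$\max\{\|z'\|,\|z''\|\}\le\|z\|\le\|z'\|+\|z''\|.$$

LEMMA 2.1. *If $\tau\ge0$ and $\|w''\|\le\tau\|w'\|$, then for every $z$,*

$$\|z'\|+\|z''\|\le(1+\tau)\big(\|z'\|+\|z-w\|\big).$$

PROOF. With $e=\|z-w\|$, we have $\|z''\|\le\|w''\|+e\le\tau\|w'\|+e\le\tau(\|z'\|+e)+e$. Add $\|z'\|$. □

The next statement is Theorem 2.5 of [4], together with the bound $t_k\le t_0$ that is also obtained there.

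THEOREM 2.2 (Golub and Ye). *Under the assumptions above, let $x_0^{(1)}\neq0$ and $\epsilon_k=a\gamma^k$, where $0<\gamma\le1$ and*

$$0\le a\le a_*=\frac{(1-\rho)t_0}{\kappa(1+\rho t_0)(1+t_0)}.\tag{2.2}$$

*Then $x_k^{(1)}\ne0$ and $t_k\le t_0$ for all $k$. With*

$$C_k=\|U^T\|\frac{\|x_{k+1}\|(1+\rho t_k)}{|x_{k+1}^{(1)}|},\qquad C=\sup_{k\ge0}C_k,$$

*we have $C\le\kappa(1+\rho t_0)(1+t_0)\le\kappa(1+t_0)^2$ and*

$$t_k\le\begin{cases}\rho^kt_0+\dfrac{\gamma^k-\rho^k}{\gamma-\rho}\,aC,&\text{if }\gamma\ne\rho,\\[2mm] \rho^kt_0+k\rho^{k-1}aC,&\text{if }\gamma=\rho.\end{cases}\tag{2.3}$$

PROOF. Suppose that $x_k^{(1)}\ne0$ and $t_k\le t_0$, as is true for $k=0$. Put

$$z=U^TAy_{k+1}/\nu,\qquad w=U^TBx_k/\nu,$$

with $\nu>0$ chosen so that $\|z'\|+\|z''\|=1$. Write $c=\|z'\|$ and $e=\|z-w\|$. Since $Vz=y_{k+1}/\nu$ and $\|z\|\le1$, (2.1) gives

$$e\le\epsilon_k\|U^T\|\,\|Vz\|\le\kappa a_*=\frac1{1+\rho t_0}-\frac1{1+t_0}.\tag{2.4}$$

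The entries of $w$ are $x_k^{(i)}/(\nu\lambda_i)$, so $\|w''\|\le\rho t_k\|w'\|$. By Lemma 2.1,

$$1\le(1+\rho t_k)(c+e).\tag{2.5}$$

Hence $c\ge1/(1+\rho t_0)-e\ge1/(1+t_0)$. As $x_{k+1}$ is a nonzero multiple of $Vz$, it follows that $x_{k+1}^{(1)}\ne0$ and

$$1+t_{k+1}=\frac1c\le1+t_0,\qquad C_k=\frac{\|U^T\|\,\|Vz\|(1+\rho t_k)}{c}\le\kappa(1+\rho t_0)(1+t_0).$$

This completes the induction and bounds $C$. Now divide (2.5) by $c$, subtract 1, and use the first inequality of (2.4):

$$t_{k+1}\le\rho t_k+C_k\epsilon_k.\tag{2.6}$$

Therefore $t_k\le\rho^kt_0+aC\sum_{j=0}^{k-1}\rho^{k-1-j}\gamma^j$, which is (2.3). □

REMARK 2.2. The equality in (2.4) explains the threshold. A vector with tangent $t_0$ has $c=1/(1+t_0)$. An exact step raises $c$ to at least $1/(1+\rho t_0)$, and by (2.5) the inexact solve lowers this bound by at most $\kappa\epsilon_k$. Condition (2.2) asks that the loss be no larger than the gain. Note also that (2.6) holds for any tolerances $0\le\epsilon_k\le a_*$, since their geometric form was used only in the last line.

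The asymptotic bound of [4, Corollary 2.6] also follows quickly.

COROLLARY 2.3. *In Theorem 2.2, let $a>0$ and $\rho<\gamma<1$. Then $C_k\to\|U^T\|$ and*

$$\limsup_{k\to\infty}\frac{t_k}{a\gamma^k}\le\frac{\|U^T\|}{\gamma-\rho}.$$

PROOF. By (2.3), the upper limit $L$ is finite and $t_k\to0$. Thus $x_k/x_k^{(1)}\to v_1$, and so $C_k\to\|U^T\|$. Dividing (2.6) by $a\gamma^k$ and taking upper limits gives $\gamma L\le\rho L+\|U^T\|$. □

### 2.2 Comparison with earlier proofs.

The measure $t_k$, the recurrence (2.6), and the plan of proving $t_k\le t_0$ and then summing the recurrence are due to Golub and Ye. The bound $t_k\le t_0$ says that a cone around $v_1$ is invariant, a standard idea in hyperbolic dynamics [6]. Our contribution is the route through (2.4) and (2.5). It removes four steps of the proof in [4]:

1. the expansion of each quotient $x_{k+1}^{(i)}/x_{k+1}^{(1)}$ into three terms, which are then stacked and estimated (Lemma 2.2 there);
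2. the norm-dependent auxiliary function that bounds the error term by an expression in $t_{k+1}$ (the same lemma);
3. the solution of the resulting implicit inequality for $t_{k+1}$, with the checks that its denominator is positive and its value is at most $t_0$ (Lemma 2.3 there);
4. the exclusion of $x_{k+1}^{(1)}=0$ by perturbing the iterate, reapplying the estimate and passing to a limit (the same lemma, with Proposition 2.1 there).

Step 1 is replaced by the one line of Lemma 2.1. Steps 2 and 3 disappear because our scaling bounds $e$ independently of $t_{k+1}$. Step 4 disappears because (2.5) is derived without assuming $c>0$. This is also why (2.1) need not be strict.

Hardt and Price [5, Lemma 2.3] apply the triangle inequality to the two parts of the iterate as well, but in the opposite direction. In our notation, their starting point is

$$t_{k+1}\le\frac{\|w''\|+\|(z-w)''\|}{\|w'\|-\|(z-w)'\|}.$$

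This needs a positive denominator, which they secure by bounding the error in terms of the old iterate. Further estimates of the quotient then give convergence down to a noise level for symmetric matrices, with a stated contraction factor no smaller than $\rho^{1/4}$. Both the criterion (2.1) and the constant $C$ involve the new iterate, so this starting point would need an additional conversion to reach Theorem 2.2. Lemma 2.1 is already expressed in the new iterate.

## 3 Extension to subspace iterations.

Linear convergence of inexact inverse subspace iteration is known [8, 10]. We show here that Lemma 2.1 gives a result of this kind by treating one vector at a time.

In this section we use the 2-norm and take $1\le p<n$. In place of the assumptions of Section 2, suppose that $U$ and $V$ are $n\times n$ matrices with

$$U^TAV=I,\qquad U^TBV=\operatorname{diag}(D_1,D_2),\qquad\rho=\|D_1^{-1}\|\,\|D_2\|<1,\tag{3.1}$$

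where $D_1$ is $p\times p$ and nonsingular. The blocks need not be diagonalizable, and $B$ may be singular. Let the $n\times p$ matrices $X_k$ have orthonormal columns and satisfy

$$AX_{k+1}R_{k+1}=BX_k+Q_k,\qquad\|Q_kR_{k+1}^{-1}\|\le\epsilon_k,\tag{3.2}$$

with $R_{k+1}$ nonsingular. Let $t_k$ be the least $\tau\ge0$ such that $\|\xi''\|\le\tau\|\xi'\|$ for every $\xi$ in the range of $V^{-1}X_k$, with $t_k=\infty$ if there is no such $\tau$. Define $\kappa$ and $a_*$ by the same formulas as before.

THEOREM 3.1. *Assume (3.1) and (3.2). If $t_0<\infty$ and $\epsilon_k\le a_*$ for all $k$, then for all $k$ we have $t_k\le t_0$ and*

$$t_{k+1}\le\rho t_k+\kappa(1+\rho t_0)(1+t_0)\,\epsilon_k.$$

PROOF. Suppose that $t_k\le t_0$. Take any $z$ in the range of $V^{-1}X_{k+1}$ with $\|z'\|+\|z''\|=1$, and write $Vz=X_{k+1}R_{k+1}g$. Put $\xi=V^{-1}X_kg$ and $w=U^TBX_kg$. Then $w'=D_1\xi'$ and $w''=D_2\xi''$, so

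$$\|w''\|\le\|D_2\|\,t_k\|\xi'\|\le\rho t_k\|w'\|.$$

By (3.2), $z-w=U^TQ_kg$ and $\|Q_kg\|\le\epsilon_k\|R_{k+1}g\|=\epsilon_k\|Vz\|$. Thus (2.4) and (2.5) hold with $c=\|z'\|$ and $e=\|z-w\|\le\kappa\epsilon_k$. They give $1/c\le1+t_0$ and then

$$\frac{\|z''\|}{\|z'\|}=\frac1c-1\le\min\big\{t_0,\ \rho t_k+\kappa(1+\rho t_0)(1+t_0)\epsilon_k\big\}.$$

Taking the supremum over $z$ completes the induction. □

## 4 An example.

The following example shows that the estimates behind $t_k\le t_0$ lose little.

EXAMPLE 4.1. Let $A=U=V=I$ and $B=\operatorname{diag}(1,\rho)$ with $0<\rho<1$, so that $\kappa=1$. For $t_0>0$, take

$$x_0=(1,t_0)^T,\qquad y_1=\frac{1+\rho t_0}{1+t_0}\,x_0.$$

Then $t_1=t_0$ and $Ay_1-Bx_0=a_*(1+\rho t_0)(-1,1)^T$. Hence

$$\frac{\|Ay_1-Bx_0\|}{\|y_1\|}=\theta a_*,\qquad\theta=\frac{(1+t_0)\,\|(1,1)^T\|}{\|(1,t_0)^T\|},$$

and $\theta\le2$ in each of the three norms by Hölder's inequality. If $\epsilon_0>\theta a_*$, a small increase in the second entry of $y_1$ preserves (2.1) and makes $t_1>t_0$.

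So the conclusion $t_k\le t_0$ can fail in each norm if $a_*$ is multiplied by a factor greater than 2. In the $\infty$-norm, $\theta\to1$ as $t_0\to0$, and it can fail for any fixed factor greater than 1. The example concerns the bound $t_k\le t_0$ only. It does not show that (2.2) is necessary for convergence.

## 5 Concluding remarks.

We have derived the Golub–Ye convergence theorem, under its original assumptions and with its original constants, from the inequality $1\le(1+\rho t_k)(c+e)$. Solved for $c$, this inequality keeps the wanted component away from zero and bounds $C$. Divided by $c$, it is the recurrence that gives the rate.

We have considered only a fixed shift and residuals measured against the computed solution. The estimates of inner work in [4, Section 3], and the second stopping criterion discussed there, are separate matters that we have not revisited.
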